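# Dantzig–Wolfe Decomposition for Quasi-Variational Inequalities without Boundedness Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dantzig–Wolfe method of Jardim, Sagastizábal and Solodov for quasi-variational inequalities is known to converge when its master problems have solutions and multipliers, all problems are solved exactly, and the primal and dual sequences are bounded. We replace these hypotheses on the run by conditions on the data. A relaxed master is always solvable and requires only a variational inequality. Dual boundedness can be dropped under a condition weaker than Slater's, imposed on the original problem alone. For well-conditioned subproblems, we characterize exactly the sets of easy constraints for which primal boundedness can also be dropped. With linear constraints and a variable right-hand side, the original method then needs no constraint qualification. Finally, we prove iteration bounds, including a sharp one that does not depend on the number of variables.

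## 1 Introduction

Quasi-variational inequalities (QVIs) model equilibria in which the feasible set depends on the decision, as in generalized Nash games [2]. Given $F,K:\mathbb R^n\rightrightarrows\mathbb R^n$, the problem is to find

$$x^*\in K(x^*),\ z^*\in F(x^*)\quad\text{with}\quad\langle z^*,y-x^*\rangle\ge0\ \text{ for all }y\in K(x^*).\tag{1}$$

When $K$ is constant, this is a variational inequality (VI). We consider

$$K(x)=K_g(x)\cap K_h,\qquad K_g(x)=\{y: g_i(y,x)\le0,\ i=1,\dots,m\},\tag{2}$$

where the closed convex set $K_h$ collects the easy constraints.

Dantzig–Wolfe (DW) decomposition [3] was carried over to VIs in [4, 5], and to QVIs by Jardim, Sagastizábal and Solodov [1]. Their master is a QVI over the convex hull of columns $y^1,\dots,y^k$, and returns a point $x^k$ and a multiplier $\mu^k$. A VI subproblem over $K_h$ then produces $y^{k+1}$. Their main result [1, Theorem 4] says that a gap function tends to zero and that accumulation points solve (1), provided that:

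- a feasible starting point is known, and every master has a solution and a multiplier;
- all masters and subproblems are solved exactly;
- the subproblem operators are uniformly strongly monotone;
- the sequences $\{\mu^k\}$ and $\{y^k\}$ are bounded.

The revised version of [1] notes that inexact solutions are not covered. Its Remark 2 suggests that boundedness of $\{\mu^k\}$ has to be assumed, because the master's feasible set keeps changing. We improve the theorem as follows.

1. Masters and subproblems may be solved inexactly, from any $y^1\in K_h$. The inexact master is always solvable (Proposition 1), whereas the exact one can fail even for affine data (Example 1).
2. Dual boundedness is unnecessary at *regular* accumulation points. Under Slater's condition for $K(\bar x)$ it becomes a conclusion (Theorem 4), although the Slater point need not belong to any master's feasible set. With bounded columns, linear subproblems are allowed too.
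3. For well-conditioned subproblems, primal boundedness can also be dropped if and only if $K_h$ is *support-stable* (Theorems 4 and 7). Sums of compact convex sets and polyhedra have this property, but the second-order cone does not. For polyhedral $K_h$, regularity can be reduced to inner semicontinuity (Theorem 6).
4. We bound the number of iterations with gap at least $\varepsilon$, with sharp exponents in two settings (Theorem 9 and Proposition 10).

Several ingredients have precedents. Passing to the limit in the master inequality for a fixed old column is the basic argument of [1, 4, 5], and [5] allows inexact subproblems for VIs. In generalized linear programming, multipliers are classically bounded by making the first master strictly feasible [6, Chapter 24]. Normalizing unbounded multipliers is a standard device. Turning a QVI into VIs by penalization is the approach of Pang and Fukushima [7]; see also [8]. The packing and volume arguments of Section 5 adapt ideas from polyhedral approximation [12, 13]. The recent progressive decoupling method [9] also solves only VIs. Its convergence theory requires calmness with small moduli or a moving-set structure, and gives a linear rate in the latter case. Neither assumption is made here.

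Section 2 defines the master and the subproblem, and Section 3 proves the main theorem. Section 4 examines the geometry of $K_h$. Section 5 contains the iteration bounds.

We write $\operatorname{Co}$ for the convex hull, $\mathcal N_D(x)$ for the normal cone to a convex set $D$ at $x$, and $\mathbb B$ for the closed Euclidean unit ball. A point $x^*$ is called a solution if (1) holds for some $z^*$.

## 2 Dantzig–Wolfe decomposition with a relaxed master

The following assumptions hold throughout. The set $K_h$ is nonempty, closed and convex. The maps $g$ and $\nabla_yg$ are continuous, and each $g_i(\cdot,x)$ is convex. On $K_h$, the map $F$ is locally bounded and outer semicontinuous, with nonempty convex values. This includes both cases of [1]: continuous $F$, and maximally monotone $F$ with $K_h\subset\operatorname{int}\operatorname{dom}F$.

### 2.1 Master definition

Let $K_h^k=\operatorname{Co}\{y^1,\dots,y^k\}$ and let $\delta_k\in[0,1]$ be a tolerance. The master finds $x^k\in K_h^k$, $z_m^k\in F(x^k)$ and $\mu^k\ge0$ such that, with

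$$p^k=\sum_{i=1}^m\mu_i^k\nabla_yg_i(x^k,x^k),\qquad\zeta^k=z_m^k+p^k,\tag{3}$$

we have

$$\langle\zeta^k,y^j-x^k\rangle\ge-\delta_k\qquad(j=1,\dots,k),\tag{4}$$

$$g_i(x^k,x^k)\le\delta_k(1+\mu_i^k),\qquad\mu_i^kg_i(x^k,x^k)\ge-\delta_k\qquad(i=1,\dots,m).\tag{5}$$

For $\delta_k=0$ these are the Karush–Kuhn–Tucker conditions of the master QVI in [1].

**Proposition 1 (Solvability of the master).** *If $\delta_k>0$, then (4)–(5) has a solution, obtained by solving one VI over $K_h^k$.*

*Proof.* Put $\mu_i(x)=\max\{0,g_i(x,x)\}/\delta_k$ and $T(x)=F(x)+\sum_i\mu_i(x)\nabla_yg_i(x,x)$. A VI over a nonempty compact convex set is solvable if its operator is upper semicontinuous with nonempty compact convex values [10]. So the VI for $T$ over $K_h^k$ has a solution $x^k$. With $\mu^k=\mu(x^k)$, this gives (4). Condition (5) follows from the definition of $\mu(\cdot)$. ∎

### 2.2 Subproblem definition

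We use the subproblem operators of [1]:

$$F^k(y)=\widehat F^k(y)+\sum_{i=1}^m\mu_i^k\big[\omega_i^k\nabla_yg_i(x^k,x^k)+(1-\omega_i^k)\nabla_yg_i(y,x^k)\big]+Q^k(y-x^k).\tag{6}$$

Here $\omega_i^k\in[0,1]$ and the matrices $Q^k$ are bounded. There are three options for $\widehat F^k(y)$: the *constant* option $\{z_m^k\}$, the *first-order* option $F(x^k)+\nabla F(x^k)(y-x^k)$ when $F\in C^1$, and the *exact* option $F(y)$.

The subproblem finds

$$y^{k+1}\in K_h,\quad z_s^{k+1}\in F^k(y^{k+1}),\quad\nu^k\in\mathcal N_{K_h}(y^{k+1})\quad\text{with}\quad\|z_s^{k+1}+\nu^k\|\le\delta_k.\tag{7}$$

Let $\widehat\zeta^k\in\widehat F^k(y^{k+1})$ be the first term of $z_s^{k+1}$ in (6).

Let $J$ index the constraints that stay nonlinear in the subproblems. That is, $i\notin J$ if $g_i$ is affine in $y$, or if $\omega_i^k=1$ for all $k$. Set

$$\begin{gathered}r_k=\|y^{k+1}-x^k\|,\qquad t_k=1+\|\zeta^k\|+\sum_{i\in J}\mu_i^k,\\ d^k=z_s^{k+1}-\zeta^k,\qquad\beta_k=\langle d^k,y^{k+1}-x^k\rangle.\end{gathered}\tag{8}$$

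By (6),

$$d^k=\widehat\zeta^k-z_m^k+Q^k(y^{k+1}-x^k)+\sum_{i\in J}\mu_i^k(1-\omega_i^k)\big[\nabla_yg_i(y^{k+1},x^k)-\nabla_yg_i(x^k,x^k)\big].\tag{9}$$

We shall use three conditions, each understood for all $k$ with a fixed $c>0$:

$$\text{(S)}\ \ \beta_k\ge c\,r_k^2,\qquad\text{(A)}\ \ \beta_k\ge c\,\|d^k\|\,r_k,\qquad\text{(C)}\ \ \beta_k\ge c\,\|d^k\|^2/t_k^2.$$

They express strong monotonicity, an angle condition and cocoercivity.

**Remark 1 (On enforcing these conditions).** Since $\zeta^k\in F^k(x^k)$, the uniform strong monotonicity assumed in [1] implies (S). If the $F^k$ are also uniformly Lipschitz, all three conditions hold.

For arbitrary $F$ and $g$, the constant option with $\omega_i^k=1$ gives $d^k=Q^k(y^{k+1}-x^k)$. With $Q^k=I$, all three conditions hold and (7) is solved by a projection onto $K_h$. Condition (C) holds for any bounded symmetric positive semidefinite $Q^k$. This includes $Q^k=0$, the classical linear subproblem.

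**Example 1 (The exact master can be unsolvable).** Let $K_h=[0,1]\times[-2,2]$, $F(x)=x-(1,0)$ and $g(y,x)=y_2-y_1+2x_1-\frac12$. The point $y=(1,-2)$ satisfies $g(y,x)<0$ for every $x\in K_h$.

Start from the feasible point $y^1=0$, with the exact option, $Q^k=0$ and $\delta_k=0$. Then $\mu^1=0$ and $y^2=(1,0)$. The feasible points of the second master are $x=(\tau,0)$ with $0\le\tau\le\frac12$. For each of them, $y^2\in K(x)$ and $\langle F(x),y^2-x\rangle=-(1-\tau)^2<0$. Hence that master has no solution.

## 3 Algorithm statement and its convergence

**Algorithm 1.** Choose $y^1\in K_h$. For $k=1,2,\dots$:

1. solve the master (4)–(5);
2. solve the subproblem (7);
3. compute the gap $\gamma_k=\langle\zeta^k,x^k-y^{k+1}\rangle$.

In the notation of [1], $\gamma_k=-\mathrm{GAP}(y^{k+1})$. We consider infinite runs, and call a run *exact* if all $\delta_k=0$. A run of the method in [1] that stops has $y^{k+1}=x^k$, and can be continued by repeating its last iteration.

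### 3.1 Gap function and basic estimates

Below, $\mathcal K$ denotes an infinite set of iterations.

**Lemma 2 (Basic estimates).**

1. *$\beta_k\le\gamma_k+\delta_kr_k$.*
2. *$\gamma_k\le\delta_k+\langle\zeta^k,y-y^{k+1}\rangle$ for all $y\in K_h^k$.*
3. *For all $w\in\mathbb R^n$,*
$$-m\delta_k\le\langle\mu^k,g(x^k,x^k)\rangle\le\langle\mu^k,g(w,x^k)\rangle-\langle p^k,w-x^k\rangle.\tag{10}$$
4. *Suppose that, along $\mathcal K$, $\delta_k\to0$, $x^k\to\bar x$, and $\langle\mu^k,g(x^k,x^k)\rangle$ is bounded above. Then $\bar x\in K(\bar x)$.*
5. *If $x^k$ and $y^{k+1}$ are bounded along $\mathcal K$, so is $\widehat\zeta^k$. If both tend to $\bar x$ along $\mathcal K$, the accumulation points of $\{\widehat\zeta^k\}_{\mathcal K}$ lie in $F(\bar x)$.*

*Proof.* By (7),
$$\beta_k-\gamma_k=\langle z_s^{k+1},y^{k+1}-x^k\rangle\le\delta_kr_k+\langle\nu^k,x^k-y^{k+1}\rangle\le\delta_kr_k,$$
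which is item 1. Item 2 follows by taking convex combinations in (4). Item 3 follows from (5) and the convexity of $g_i(\cdot,x^k)$.

For item 4, suppose $g_i(\bar x,\bar x)>0$. Then (5) forces $\mu_i^k\to\infty$, so $\mu_i^kg_i(x^k,x^k)\to\infty$. Every other term of $\langle\mu^k,g(x^k,x^k)\rangle$ is at least $-1$, which contradicts the upper bound.

Item 5 follows from local boundedness and outer semicontinuity of $F$, and from continuity of $\nabla F$ for the first-order option. ∎

### 3.2 Regular points and support-stable sets

A point $\bar x\in K_h$ is **regular** if:

- **(R1)** whenever $w\in K_g(\bar x)$ and $x^k\to\bar x$ in $K_h$, there are $w^k\to w$ with $w^k\in K_g(x^k)$ for large $k$;
- **(R2)** $0\in\operatorname{int}(K_h-K_g(\bar x))$;
- **(R3)** some $\hat w\in K_g(\bar x)$ has $g_i(\hat w,\bar x)<0$ for all $i\in J$.

*Slater's condition* holds at $\bar x$ if $g(\hat y,\bar x)<0$ for some $\hat y\in K_h$. Unlike Slater's condition, regularity admits equations $Ay=b(x)$, written as pairs of inequalities. For these it suffices that $A$ have full row rank and that $K_g(\bar x)$ meet $\operatorname{int}K_h$.

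A nonempty closed convex set $X$ is **support-stable** if

$$u^j\in X,\quad\nu^j\in\mathcal N_X(u^j),\quad\nu^j\to\nu\qquad\Longrightarrow\qquad\langle\nu,u^j\rangle\to\sup_{u\in X}\langle\nu,u\rangle,$$

where the supremum may be $+\infty$. In words, maximizers of converging linear functions form a maximizing sequence for the limit function.

**Lemma 3 (Sufficient conditions).** *Slater's condition at $\bar x$ implies that $\bar x$ is regular. The sum of a compact convex set $B$ and a polyhedron $P$ is support-stable.*

*Proof.* A Slater point $\hat y$ gives (R3). It lies in $K_h\cap\operatorname{int}K_g(\bar x)$, which gives (R2). For $w\in K_g(\bar x)$ and $\tau\in(0,1]$, the point $(1-\tau)w+\tau\hat y$ satisfies $g(\cdot,\bar x)<0$. It therefore lies in $K_g(x^k)$ for large $k$. Letting $\tau\downarrow0$ shows that $\operatorname{dist}(w,K_g(x^k))\to0$, which is (R1).

For the second assertion, write $u^j=b^j+q^j$ with $b^j\in B$ and $q^j\in P$. Then $\nu^j\in\mathcal N_B(b^j)\cap\mathcal N_P(q^j)$. By compactness, $\langle\nu,b^j\rangle\to\max_B\langle\nu,\cdot\rangle$. The polyhedron has finitely many normal cones, and those not containing $\nu$ are at positive distance from $\nu$. Hence $q^j$ maximizes $\langle\nu,\cdot\rangle$ over $P$ for large $j$. ∎

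In particular, products of polyhedra and compact convex sets are support-stable. This covers the unbounded sets $K_h$ of the Walrasian and moving-set problems in [1].

### 3.3 Asymptotic convergence of Algorithm 1

**Theorem 4 (Main theorem).** *Let $\delta_k\to0$, and let $x^k\to\bar x$ along $\mathcal K$. Assume that $\bar x$ is regular or, alternatively, that $\{\mu^k\}_{\mathcal K}$ is bounded. Assume also one of the following:*

- *(a) $K_h$ is support-stable, and (S) and (A) hold;*
- *(b) $\{y^{k+1}\}_{\mathcal K}$ is bounded, and (S) or (C) holds.*

*Then $y^{k+1}$ and $t_k$ are bounded along $\mathcal K$, $\gamma_k\to0$ along $\mathcal K$, and $\bar x$ solves (1). More precisely:*

- *under (S), $r_k\to0$ along $\mathcal K$, and $(\bar x,\hat z)$ solves (1) for every accumulation point $\hat z$ of $\{\widehat\zeta^k\}_{\mathcal K}$;*
- *under (C), $(\bar x,\bar z)$ solves (1) for every accumulation point $\bar z$ of $\{z_m^k\}_{\mathcal K}$.*

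*If Slater's condition holds at $\bar x$, then $\{\mu^k\}_{\mathcal K}$ is bounded.*

Theorem 4 of [1] is the special case of (b) with (S), $\delta_k=0$ and bounded multipliers.

*Proof.* Limits are taken along $\mathcal K$ or its subsequences. Note that $\{z_m^k\}_{\mathcal K}$ is bounded.

*Step 1: $t_k$ is bounded.* This is clear for bounded multipliers. So let $\bar x$ be regular, and suppose $t_k\to\infty$ along a subsequence. We may assume that $\omega^k\to\bar\omega$ and

$$\zeta^k/t_k\to v,\qquad\mu_i^k/t_k\to\lambda_i\ \ (i\in J),\qquad\|v\|+\sum_{i\in J}\lambda_i=1.$$

Then also $p^k/t_k\to v$. Dividing (4) by $t_k$ with $j$ fixed gives

$$\langle v,y^j-\bar x\rangle\ge0\qquad\text{for every }j\ge1.\tag{11}$$

This holds for all columns of the run, including $y^{k+1}$. Hence
$$\gamma_k/t_k\le\|\zeta^k/t_k-v\|\,r_k+\langle v,x^k-\bar x\rangle,$$
and Lemma 2(1) yields

$$\beta_k/t_k\le o(1)\,(1+r_k).\tag{12}$$

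We claim that $d^k/t_k\to0$ along a further subsequence. There are two cases.

- Suppose $r_k\to\infty$. Then (a) is in force, and (A) and (12) give $c\|d^k\|/t_k\le o(1)(1+r_k)/r_k\to0$.
- Otherwise we may assume $y^{k+1}\to\bar y$. Define
$$\Phi(y)=\sum_{i\in J}\lambda_i(1-\bar\omega_i)\big[g_i(y,\bar x)-g_i(\bar x,\bar x)-\langle\nabla_yg_i(\bar x,\bar x),y-\bar x\rangle\big].$$
This function is convex and nonnegative, and $\Phi(\bar x)=0$. By (9) and Lemma 2(5), $d^k/t_k\to\nabla\Phi(\bar y)$. Convexity and (12) give $\Phi(\bar y)\le\langle\nabla\Phi(\bar y),\bar y-\bar x\rangle\le0$. So $\bar y$ minimizes $\Phi$ on $\mathbb R^n$, and $\nabla\Phi(\bar y)=0$.

By the claim and (7), $\nu^k/t_k\to-v$. It follows that $\langle v,y^{k+1}\rangle\to\inf_{K_h}\langle v,\cdot\rangle$. In the first case this is support-stability. In the second it holds because $-v\in\mathcal N_{K_h}(\bar y)$. Together with (11), this gives

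$$\langle v,y-\bar x\rangle\ge0\qquad\text{for all }y\in K_h.\tag{13}$$

Thus the subproblems extend (11) from the columns to all of $K_h$, where regularity can be used.

Take $w\in K_g(\bar x)$ and $w^k$ as in (R1). Apply (10) at $w^k$, discard the nonpositive terms $\mu_i^kg_i(w^k,x^k)$ with $i\notin J$, and divide by $t_k$. In the limit,

$$\langle v,w-\bar x\rangle\le\sum_{i\in J}\lambda_ig_i(w,\bar x)\le0.\tag{14}$$

By (13) and (14), $\langle v,\cdot\rangle\ge0$ on $K_h-K_g(\bar x)$. So $v=0$ by (R2). Then (14) at the point $\hat w$ of (R3) gives $\lambda=0$. This contradicts $\|v\|+\sum_J\lambda_i=1$.

*Step 2: the gap vanishes.* By Step 1, $\zeta^k$ and $p^k$ are bounded. Under (S), Lemma 2(1) gives $cr_k^2\le(\|\zeta^k\|+1)r_k$. So $y^{k+1}$ is bounded in case (a) as well.

Take any subsequence along which $(y^{k+1},z_m^k,\widehat\zeta^k,p^k)$ converges, say to $(\bar y,\bar z,\hat z,\bar p)$. By (4), $\langle\bar z+\bar p,y^j-\bar x\rangle\ge0$ for every $j$. Since $\bar y$ is a limit of columns,
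$$\lim\gamma_k=\langle\bar z+\bar p,\bar x-\bar y\rangle\le0.$$
But $0\le\beta_k\le\gamma_k+\delta_kr_k$, so $\gamma_k\to0$ and $\beta_k\to0$. As the subsequence was arbitrary, these limits hold along $\mathcal K$. We keep such a subsequence in Steps 3 and 4.

*Step 3: $\bar x\in K(\bar x)$ and $\bar p\in\mathcal N_{K_g(\bar x)}(\bar x)$.* If the multipliers are bounded, Lemma 2(4) gives feasibility. Passing to the limit in (10), for fixed $w\in K_g(\bar x)$, gives $\langle\bar p,w-\bar x\rangle\le0$.

If $\bar x$ is regular, then $K_g(\bar x)\ne\emptyset$. For $w$ in this set and $w^k$ as in (R1), inequality (10) gives
$$-m\delta_k\le\langle\mu^k,g(x^k,x^k)\rangle\le-\langle p^k,w^k-x^k\rangle.$$
The right side is bounded, so Lemma 2(4) applies. In the limit, again $\langle\bar p,w-\bar x\rangle\le0$.

*Step 4: conclusion.* Under (S), $\beta_k\to0$ gives $r_k\to0$. So $\bar y=\bar x$, and $\hat z\in F(\bar x)$ by Lemma 2(5). By (9), $z_s^{k+1}\to\hat z+\bar p$. Hence (7) gives $\langle\hat z+\bar p,y-\bar x\rangle\ge0$ for all $y\in K_h$. By Step 3, $\langle\hat z,y-\bar x\rangle\ge0$ for all $y\in K(\bar x)$.

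Under (C), $\beta_k\to0$ gives $d^k\to0$, so $z_s^{k+1}\to\bar z+\bar p$. Hence $\langle\bar z+\bar p,y-\bar y\rangle\ge0$ for all $y\in K_h$. Since $\gamma_k\to0$, we may replace $\bar y$ by $\bar x$ in this inequality. Outer semicontinuity gives $\bar z\in F(\bar x)$, and we conclude as before.

Finally, let $\hat y$ be a Slater point. There is $s>0$ with $g_i(\hat y,x^k)\le-s$ for all $i$ and all large $k\in\mathcal K$. Then (10) gives $s\|\mu^k\|_1\le m+\|p^k\|\,\|\hat y-x^k\|$, which is bounded. ∎

**Corollary 5 (Convergence from conditions on the data).** *Let $K_h$ be support-stable, and let Slater's condition hold at every point of $K_h$. Use the constant option, $\omega_i^k=1$, $Q^k=I$ and $0<\delta_k\to0$. From any $y^1\in K_h$, Algorithm 1 is well defined and requires only VIs. Every accumulation point of $\{x^k\}$ solves (1).*

*Proof.* Combine Proposition 1, Remark 1, Lemma 3 and Theorem 4(a). ∎

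**Remark 2 (On accumulation points).** These results do not assert that accumulation points exist, since (1) may have no solution. They exist if $K_h$ is compact. They also exist if $y^1\in K(x)$ for all $x\in K_h$ and $\inf_{z\in F(x)}\langle z,x-y^1\rangle\to\infty$ as $\|x\|\to\infty$ in $K_h$. Indeed, (4) and (10) then give $\langle z_m^k,x^k-y^1\rangle\le m+1$.

## 4 Geometry of the easy constraints

### 4.1 Polyhedral sets

For polyhedral $K_h$, no interiority condition is needed, even though $\zeta^k$ may be unbounded.

**Theorem 6 (Polyhedral case).** *Let $K_h$ be polyhedral, $J=\emptyset$ and $\delta_k\to0$, and let (S) hold. Let $x^k\to\bar x$ along $\mathcal K$. Assume that (A) holds or that $\{y^{k+1}\}_{\mathcal K}$ is bounded.*

1. *Along $\mathcal K$, $\gamma_k\to0$ and $r_k\to0$.*
2. *If $K(\bar x)\neq\emptyset$ and each of its points is a limit of points $w^k\in K(x^k)$, $k\in\mathcal K$, then $\bar x$ solves (1).*
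3. *If the run is exact and $g(y,x)=Ay-b(x)$, then $\bar x$ solves (1) with no further assumption.*

*Proof.* There are finitely many normal cones to $K_h$. Splitting $\mathcal K$, we may therefore assume that $\mathcal N_{K_h}(y^{k+1})$ is the same for all $k\in\mathcal K$. Then $\langle\nu^k,y^{j+1}\rangle=\langle\nu^k,y^{k+1}\rangle$ for $j,k\in\mathcal K$. Put
$$\xi^k=\zeta^k+\nu^k,\qquad\eta_k=\langle\nu^k,y^{k+1}-x^k\rangle\ge0.$$
By (7), $\|\xi^k+d^k\|\le\delta_k$. By (4),

$$\langle\xi^k,y^{j+1}-x^k\rangle\ge\eta_k-\delta_k\qquad(j,k\in\mathcal K,\ j<k).\tag{15}$$

Suppose $r_k\to\infty$ along a subsequence, so that (A) is in force. By (S), $\|d^k\|\to\infty$, and we may assume $d^k/\|d^k\|\to u$. Dividing (15) by $\|d^k\|$ gives $\langle u,y^{j+1}-\bar x\rangle\le0$ for all $j\in\mathcal K$. But (A) gives $\langle u,y^{k+1}-x^k\rangle\ge(c-o(1))r_k\to\infty$, a contradiction. Hence $y^{k+1}$ is bounded along $\mathcal K$. By (9) with $J=\emptyset$, so are $d^k$ and $\xi^k$.

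Take any subsequence with $(y^{k+1},\xi^k)\to(\bar y,\bar\xi)$. Let first $k$ and then $j$ tend to infinity along it in (15). This gives
$$0\le\limsup\eta_k\le\langle\bar\xi,\bar y-\bar x\rangle=-\lim\beta_k\le-c\|\bar y-\bar x\|^2.$$
So $r_k\to0$ and $\eta_k\to0$. Then $\gamma_k=\eta_k+\langle\xi^k,x^k-y^{k+1}\rangle\to0$, which proves item 1.

For item 2, note that (6) and (7) now give $-p^k=\widehat\zeta^k+\nu^k+o(1)$. Let $w\in K(\bar x)$, and let $w^k\in K(x^k)$ tend to $w$. Since $w^k\in K_h$, we have $\langle\nu^k,w^k-x^k\rangle\le\eta_k$. So (10) gives
$$-m\delta_k\le\langle\mu^k,g(x^k,x^k)\rangle\le\langle\widehat\zeta^k,w^k-x^k\rangle+o(1).$$
By Lemma 2(4) and 2(5), $\bar x\in K(\bar x)$. Any accumulation point $\hat z$ of $\{\widehat\zeta^k\}_{\mathcal K}$ lies in $F(\bar x)$ and satisfies $\langle\hat z,w-\bar x\rangle\ge0$.

For item 3, exactness gives $x^k\in K(x^k)$ and hence $\bar x\in K(\bar x)$. By Hoffman's lemma [11], the distance to a nonempty polyhedron is at most the constraint violation times a constant depending only on the constraint matrix. So for $w\in K(\bar x)$,
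$$\operatorname{dist}(w,K(x^k))=O(\|b(x^k)-b(\bar x)\|)\to0,$$
and item 2 applies. ∎

### 4.2 Necessity of the assumptions

**Theorem 7 (Characterization).** *For a nonempty closed convex set $K_h$, the following are equivalent.*

1. *$K_h$ is support-stable.*
2. *For all $F$ and $g$, and all runs satisfying (S), (A) and $\delta_k\to0$, every regular accumulation point of $\{x^k\}$ solves (1).*

*If item 1 fails, then item 2 fails for an exact run on a VI with $F(x)=x-\hat y$, affine $g$, and Slater's condition.*

*Proof.* Item 1 implies item 2 by Theorem 4(a).

Suppose item 1 fails. Passing to a subsequence, there are $u^j\in K_h$, vectors $v^j\in\mathcal N_{K_h}(u^j)$ with $v^j\to v$, a number $\alpha$, and $\hat y\in K_h$ such that $\langle v,u^j\rangle\le\alpha<\langle v,\hat y\rangle$ for all $j$. Choose $y^1$ on the segment $[u^1,\hat y]$ with $\alpha<\langle v,y^1\rangle<\langle v,\hat y\rangle$. Translate so that $y^1=0$. Then
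$$\langle v,u^j\rangle<0<\langle v,\hat y\rangle\qquad\text{for all }j.$$

Let $\Sigma=\operatorname{Co}\{a_1,\dots,a_{n+1}\}$ be a simplex with $v\in\operatorname{int}\Sigma$, so small that $\langle a_i,\hat y\rangle>0$ for all $i$. Define $g_i(y,x)=-\langle a_i,y\rangle$ and $F(x)=x-\hat y$. Then $\hat y\neq0$ is a Slater point and the unique solution.

Use the exact option with $Q^k=0$, so that (S) and (A) hold. The subproblem returns the projection of $q^k=\hat y+\sum_i\mu_i^ka_i$ onto $K_h$.

We construct an exact run with $x^k=0$ for all $k$. At this point (5) holds for every $\mu^k\ge0$, and (4) says that $\langle q^k,y^l\rangle\le0$ for $l\le k$. Suppose inductively that $y^2,\dots,y^k$ are among the $u^j$. Choose $j$ so large that $v^j\in\operatorname{int}\Sigma$ and $\langle v^j,y^l\rangle<0$ for $2\le l\le k$.

For large $\tau$, the vector $q^k=u^j+\tau v^j$ satisfies the required inequalities. Moreover $(q^k-\hat y)/\tau\in\Sigma$, so $q^k$ arises from some $\mu^k\ge0$. Its projection is $y^{k+1}=u^j$, which completes the induction. The run stays at the regular point $0$, which is not a solution. ∎

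For instance, the second-order cone $\{y: y_1^2\le y_2y_3,\ y_2,y_3\ge0\}$ is not support-stable. The vector $(2/j,-1,-1/j^2)$ is normal to it at $u^j=(j,1,j^2)$, and tends to $\nu=(0,-1,0)$. Here $\langle\nu,u^j\rangle=-1$, while the supremum is $0$.

The next two examples show that neither (R1) nor (R2) can be omitted from Theorem 4, even for compact $K_h$. Both use exact runs with the exact option, and satisfy (S), (A) and (C).

**Example 2 (Only (R1) fails).** Let $K_h=[-1,1]^2$, $g(y,x)=x_1y_2$, $F(x)=x-(0,1)$ and $Q^k=I$. Take $x^k=y^k=(2^{1-k},0)$ and $\mu^k=2^{k-1}$. This is a run, because $\zeta^k=x^k$ and $F^k(y)=2y-x^k$. Its limit $0$ is not a solution, since $K(0)=K_h$ and $F(0)=(0,-1)$.

**Example 3 (Only (R2) fails).** Let $K_h=([-1,1]\times\{1\})+\mathbb B$, $g(y,x)=y_2$, $F(x)=x-(2,0)$, $Q^k=0$ and $y^1=0$. The column $y^{k+1}$ is the projection of $(2,-\mu^k)$ onto $K_h$. Its second coordinate is
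$$1-\frac{1+\mu^k}{\sqrt{1+(1+\mu^k)^2}}>0.$$
So $0$ is the only feasible point of every master, and every large enough $\mu^k$ is a multiplier. All exact runs stay at $0$, while the solution is $(1,0)$. In particular, Theorem 6 fails without polyhedrality.

## 5 Iteration bounds

In this section the tolerances need not tend to zero. We first make the multiplier bound explicit.

**Proposition 8 (Few iterations have large multipliers).** *Let $K_h$ be compact with diameter $D$, and let $s>0$. Suppose that for each $x\in K_h$ some $\hat y\in K_h$ has $g_i(\hat y,x)\le-s$ for all $i$. Suppose the vectors $\nabla_yg_i(x,x)$, $x\in K_h$, lie in a subspace $V$ and have norm at most $G>0$. Let $H$ bound $\|z_m^k\|$ and $1+\|\widehat\zeta^k+Q^k(y^{k+1}-x^k)\|$. Then all but at most $(1+4GD/s)^{\dim V}$ iterations satisfy*
$$\|\mu^k\|_1\le2(2HD+m+1)/s.$$

By compactness, $H$ can be chosen from the data and the bound on $Q^k$.

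*Proof.* Define the convex function
$$\psi(y)=\sum_i\mu_i^k\Big[\omega_i^k\big(g_i(x^k,x^k)+\langle\nabla_yg_i(x^k,x^k),y-x^k\rangle\big)+(1-\omega_i^k)g_i(y,x^k)\Big].$$
Its gradient is the middle term of (6). By convexity and (5),
$$\langle p^k,y-x^k\rangle-m\le\psi(y)\le\langle\mu^k,g(y,x^k)\rangle.$$
Let $\hat y$ correspond to $x^k$. By (7), $\langle\nabla\psi(y^{k+1}),\hat y-y^{k+1}\rangle\ge-HD$. So $\psi(y^{k+1})\le\psi(\hat y)+HD$, and therefore
$$\langle p^k,y^{k+1}-x^k\rangle\le m+HD-s\|\mu^k\|_1.$$
By (4), $\langle p^k,y^j-x^k\rangle\ge-1-HD$ for $j\le k$. Subtracting, and writing $P_V$ for the projection onto $V$, we get
$$G\|\mu^k\|_1\|P_V(y^j-y^{k+1})\|\ge s\|\mu^k\|_1-(2HD+m+1).$$
Hence the points $P_Vy^{k+1}$ of the exceptional iterations are more than $s/(2G)$ apart. They lie in a ball of radius $D$ in $V$, and comparing volumes gives the count. ∎

For $M\ge1$ and $\varepsilon\in(0,1]$, let
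$$I_\varepsilon=\{k:\ \gamma_k\ge\varepsilon\ge2\delta_k,\ t_k\le M\}.$$
Under the hypotheses of [1, Theorem 4], the restriction $t_k\le M$ excludes nothing for large $M$. Under those of Proposition 8, both $M$ and the number of iterations it excludes can be bounded from the data.

**Theorem 9 (Upper bounds).** *Let $n\ge3$ and $\|y^k\|\le R$ for all $k$. As $\varepsilon\downarrow0$, the following hold.*

1. *$|I_\varepsilon|=O(\varepsilon^{-(n+1)/2})$, with a constant depending only on $n,R,M$.*
2. *Under (C), $|I_\varepsilon|=O(\varepsilon^{-(n-1)/2})$, with a constant depending only on $n,R,M,c$.*
3. *Let $g(y,x)=Ay-b(x)$, and use the exact option with $Q^k=0$. On $K_h\cap R\mathbb B$, let $F$ be single-valued, $c$-strongly monotone, $\Lambda$-Lipschitz and bounded by $\Lambda$. Then $|I_\varepsilon|=O(\varepsilon^{-m/2})$, with constants depending only on $m,R,M,c,\Lambda$, and not on $n$.*

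*Proof.* *Item 1.* Let $\rho_k=\operatorname{dist}(y^{k+1},K_h^k)\le2R$. If $\rho_k>0$, let $u$ be the unit vector pointing to $y^{k+1}$ from its projection onto $K_h^k$. The cap
$$\{y^{k+1}+w:\ \|w\|\le2R,\ \langle u,w\rangle>2R-\rho_k\}$$
lies in $K_h^{k+1}+2R\mathbb B$ and misses $K_h^k+2R\mathbb B$. So these caps are disjoint subsets of $3R\mathbb B$. Each contains an open cone of height $\rho_k$ and base radius $\sqrt{2R\rho_k}$. Comparing volumes,

$$\sum_k\rho_k^{(n+1)/2}\le C_nR^{(n+1)/2},\tag{16}$$

where $C_n$ depends only on $n$. For $k\in I_\varepsilon$, Lemma 2(2) gives $\gamma_k/2\le\|\zeta^k\|\rho_k$. Hence $\rho_k\ge\varepsilon/(2M)$, and item 1 follows.

*Item 2.* For $k\in I_\varepsilon$, Lemma 2(1) gives $\beta_k\le(1+R)\gamma_k$. Also $\delta_k\le\sqrt{\gamma_k}$ and $\gamma_k\le2RM$. Put $L=1+M\sqrt{(1+R)/c}$ and $M'=M+L\sqrt{2RM}$. By (C) and (7),
$$\|\zeta^k+\nu^k\|\le L\sqrt{\gamma_k},\qquad\|\nu^k\|\le M'.$$
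For $j<k$ in $I_\varepsilon$, put $\Delta=y^{k+1}-y^{j+1}$. By normality, $\langle\nu^k,\Delta\rangle\ge0\ge\langle\nu^j,\Delta\rangle$. Lemma 2(2) gives $\gamma_k/2\le L\sqrt{\gamma_k}\|\Delta\|+\langle\nu^k,\Delta\rangle$. Since $L\sqrt{\gamma_k}\|\Delta\|\le\gamma_k/4+L^2\|\Delta\|^2$,

$$\varepsilon/4\le L^2\|\Delta\|^2+\langle\nu^k,\Delta\rangle.\tag{17}$$

If $\nu^k=0$, then $\gamma_k/2\le\|\zeta^k\|\rho_k\le L\sqrt{\gamma_k}\,\rho_k$, so $\rho_k\ge\sqrt\varepsilon/(2L)$. By (16), there are $O(\varepsilon^{-(n+1)/4})$ such indices. This suffices, as $(n+1)/4\le(n-1)/2$.

If $\nu^k\ne0$, choose $\tau_k>0$ so that $w^k=y^{k+1}+\tau_k\nu^k$ has norm $R+1$. Then $\tau_k\ge1/M'$. For two such indices $j<k$,
$$\|w^k-w^j\|^2\ge\|\Delta\|^2+2\tau_k\langle\nu^k,\Delta\rangle.$$
By (17), $\|w^k-w^j\|^2\ge\varepsilon/(4L^2+4M')$. A sphere of radius $R+1$ contains only $O(\varepsilon^{-(n-1)/2})$ points so separated.

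*Item 3.* Here $d^k=F(y^{k+1})-F(x^k)$, so (C) holds with constant $c/\Lambda^2$. Hence (17) holds with an $L$ independent of $n$.

For $j<k$ in $I_\varepsilon$, put $\theta=\|p^k-p^j\|+\varepsilon$. Since $z_s^{k+1}=F(y^{k+1})+p^k$, strong monotonicity and (7) give
$$c\|\Delta\|^2+\langle\nu^k-\nu^j,\Delta\rangle\le\theta\|\Delta\|.$$
So $\|\Delta\|\le\theta/c$ and $\langle\nu^k,\Delta\rangle\le\theta^2/c$. By (17), $\varepsilon/4\le(L^2/c^2+1/c)\theta^2$.

For small $\varepsilon$, the points $p^k$, $k\in I_\varepsilon$, are therefore separated by a fixed multiple of $\sqrt\varepsilon$. They lie in a ball of radius $M+\Lambda$ in the range of $A^\top$, which has dimension at most $m$. Comparing volumes completes the proof. ∎

**Proposition 10 (Sharpness).** *Let $m\ge2$ and $n=m+1$. There is an instance satisfying the hypotheses of Proposition 8 and of Theorem 9(2) and 9(3), with an exact run for which $\mu^k\in[0,4]^m$ and*
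$$\gamma_k\ge\kappa k^{-2/m},\qquad\operatorname{dist}(x^k,\mathrm{SOL})\ge\kappa k^{-2/m}\qquad\text{for all }k.$$
*Here $\kappa>0$, and $\mathrm{SOL}$ is the solution set. Hence the exponents $(n-1)/2$ and $m/2$ cannot be lowered.*

*Proof.* Let $K_h=\mathbb B$, $F(x)=x-a$ with $a=(2,\dots,2)$, and $g_i(y,x)=y_i-\max\{x_i,0\}$ for $i\le m$. The point $-(1,\dots,1,0)/\sqrt m$ is a Slater point for every $x$. All solutions lie on the unit sphere, because $F_n<0$ on $\mathbb B$ and $g$ does not restrict $y_n$.

Use the exact option with $Q^k=0$, and put $q^k=a-(\mu^k,0)$. Then $\zeta^k=x^k-q^k$ and $y^{k+1}=q^k/\|q^k\|$. Since $\|q^k\|\ge2$,
$$\gamma_k=\|y^{k+1}-x^k\|^2+(\|q^k\|-1)(1-\langle y^{k+1},x^k\rangle)\ge1-\|x^k\|.$$
It thus suffices to bound $1-\|x^k\|$ from below.

If the first $m$ coordinates of $x^k\in K_h^k$ are nonnegative, all constraints are active. Then (4)–(5) hold with $\mu^k\in[0,4]^m$ provided that

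$$q^k-x^k\in\mathcal N_{K_h^k}(x^k),\qquad q_n^k=2,\qquad|q_i^k|\le2\ \ (i\le m).\tag{18}$$

Let $e_i$ denote the coordinate vectors, and start from $y^1=e_n/\sqrt2$. For $k\le2m$, take $x^k=y^1$ and let $q^k$ run through the vectors $2(e_n\pm e_i)$, $i\le m$. This generates the columns $(e_n\pm e_i)/\sqrt2$. Condition (18) holds because distinct vectors among the $\pm e_i$ have nonpositive inner products.

For $k>2m$, let $\phi(u)=\max\{\tau:(u,\tau)\in K_h^k\}$. This function is concave, with values in $[1/\sqrt2,1]$ for $\|u\|_1\le1/\sqrt2$. By comparing volumes, some $u\in[0,1/(8m)]^m$ is at distance at least $\kappa_0k^{-1/m}$ from the projections of $y^1,\dots,y^k$ onto the first $m$ coordinates. Here $\kappa_0>0$ depends only on $m$.

Let $\sigma$ be a supergradient of $\phi$ at $u$. Comparing $\phi(u)$ with $\phi(u\pm e_i/2)$ gives $|\sigma_i|\le1$. So
$$x^k=(u,\phi(u)),\qquad q^k=x^k+(2-\phi(u))(-\sigma,1)$$
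satisfy (18). Writing $x^k=\sum_j\alpha_jy^j$ as a convex combination, we obtain
$$2(1-\|x^k\|)\ge1-\|x^k\|^2\ge\sum_j\alpha_j\|y^j-x^k\|^2\ge\kappa_0^2k^{-2/m}.$$
Take $\kappa=\min\{\kappa_0^2/2,\ 1-1/\sqrt2\}$. ∎

Theorem 7 and Proposition 10 concern the worst admissible choice of master solutions and multipliers, which the method leaves free. They do not exclude better behavior under a particular selection rule. No sharpness is claimed for item 1 of Theorem 9.
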